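# Error Bounds without Curvature: The Growth Parameter of Finite Sums with Random Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the quadratic error bound, the linear rate of the stochastic variance reduced gradient (SVRG) method is governed by a growth parameter $c$, which in the worst case is arbitrarily large or infinite. We bound this parameter a priori for problems on a compact domain with $n$ random components, using no curvature of the loss or the regularizer.

Our first result allows arbitrary independent components, including discrete ones. If their average concentrates uniformly at rate $n^{-1/2}$ and their noise is nondegenerate, then with probability $1-\delta$ the error bound holds with $c^2=O(\sqrt n/\delta)$, up to an additive distance $O(1/(\delta\sqrt n))$. Our second result removes the additive term for linear models whose design matrix is arbitrary but carries Gaussian noise of size $\sigma$. The loss and the regularizer may be any closed convex functions. If the labels are bounded and the optimal value exceeds that of a perfect fit by $\gamma$, then $c^2=O(\sqrt n\,w/(\sigma\gamma\delta))$, where $w$ is the Gaussian width of a domain containing the origin. Examples attain both bounds up to constants. For smooth convex components, SVRG with a fixed epoch length exploits both bounds without searching for $c$.

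## 1 Introduction

Regularized empirical risk minimization leads to the problem
$$\min_{x\in\Omega}F(x)\triangleq f(x)+\Psi(x),\qquad f(x)=\frac1n\sum_{i=1}^n f_i(x). \tag{1}$$
Here $\Omega\subset\mathbb R^d$ is compact and convex, the $f_i$ are convex, and $\Psi$ is closed, convex and finite somewhere on $\Omega$. We write $F_*$ for the optimal value and $\Omega_*$ for the optimal set. When the $f_i$ are $L$-smooth, SVRG [2, 3] converges linearly under the quadratic error bound (QEB)
$$\mathrm{dist}(x,\Omega_*)^2\le c^2\,(F(x)-F_*)\qquad\forall x\in\Omega, \tag{2}$$
using $O((n+Lc^2)\log(1/\epsilon))$ component gradients. Xu, Lin and Yang [1] showed that a search procedure attains nearly this complexity when $c$ is unknown.

That guarantee leaves open how large $c$ is, and hence whether the linear rate is of any use. For the LASSO objective $\frac12(x_1+(1-\beta)x_2-1)^2+\frac12\|x\|_1$, the parameter $c^2$ is at least of order $1/\beta$ as $\beta\to0$. With nuclear norm regularization, (2) can fail altogether [6]. For SVRG, the decisive question is whether $Lc^2$ is smaller than $n$.

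We show that randomness in the data forces $c^2$ to be of order at most $\sqrt n$, with the other problem parameters held fixed. For discrete data this can be true only above a certain resolution, which motivates the following definition.

**Definition 1** (QEB with resolution $\zeta$). *Problem (1) satisfies $\mathrm{QEB}(c,\zeta)$ if*
$$\mathrm{dist}(x,\Omega_*)^2\le c^2\,(F(x)-F_*)+\zeta^2\qquad\forall x\in\Omega. \tag{3}$$

We prove two main results.

- **Independent components (Theorem 3).** Every finite sum of independent, integrable, continuous components satisfies an error bound in a metric defined by its own noise. If this metric dominates the Euclidean one and the uniform deviation of $f$ is $O(n^{-1/2})$, then (3) holds at any fixed confidence level with $c^2=O(\sqrt n)$ and $\zeta=O(n^{-1/2})$.
- **Linear models with noisy features (Theorem 4).** Let $f(x)=h(Ax)$, where $h$ is any closed convex function and $A$ is any matrix plus Gaussian noise. If $0\in\Omega$ and the optimal value stays away from that of a perfect fit, then (2) holds with an explicit $c$. Apart from that gap, the bound does not depend on the loss, the regularizer or the unperturbed matrix. With bounded data and a fixed $\ell_1$ penalty it gives $c^2=O(\sqrt{n\log d}/\sigma)$, with no sparsity or restricted eigenvalue assumption.

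Theorem 5 shows that neither bound can be improved in general. Theorem 2 turns both into guarantees for SVRG with epoch length $2n$.

Both main proofs run a Markov chain that slowly refreshes the data and preserves their distribution. A wide set of near-minimizers would force the solution to react strongly to a small refresh. Stationarity limits the average reaction, and a maximal ergodic inequality limits it at all scales at once. For Theorem 4 we need one more fact: the solution divided by a scalar Lagrange multiplier is a monotone function of the feature noise.

## 2 Related work

Deterministic bounds on $c$ for LASSO-type problems go through Hoffman constants [4, 5, 7]. They need polyhedral structure and a curved loss, and they depend on the conditioning of submatrices of the design. Error bounds for the nuclear norm are available under strict complementarity [6].

For random data, restricted strong convexity gives linear convergence down to statistical precision, both for gradient methods [8] and for SVRG [9]. Local strong convexity of the LASSO with Gaussian design is established in [10]. These arguments draw their curvature from the loss. Ours apply equally to piecewise linear losses.

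Smoothed analysis [11] has given polynomial bounds for the length of the LASSO path [12]. The work closest to Theorem 4 is that of Anagnostides and Sandholm [13], who bound the error bound modulus of zero-sum games with a perturbed payoff matrix. Their argument relies on the polyhedral structure of the game. Cortild and Cartis [14] obtain linear rates by perturbing the objective with a random quadratic. The idea that a random linear term isolates the optimum underlies the isolation lemma [15] and generic nondegeneracy [16]. Quantitative results for linear programs with Gaussian costs appear in [17]. In our setting no term is added to the objective, and the noise passes through a possibly nonsmooth loss.

The work closest to Theorem 3 is that of Caponnetto and Rakhlin [18]. They show that over a Donsker class the diameter of the $o(n^{-1/2})$-minimizers tends to zero, and they give rates under further assumptions. Theorem 3 is a finite-sample bound of this kind, in an $L^1$ metric, with optimal exponents and valid at all accuracies simultaneously. Refreshing the disorder to study near-optimal solutions is a standard technique [19], and Eldan [20] uses Gaussian width to bound the divergence of a vector field.

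Modified versions of SVRG allow loop lengths that do not depend on the strong convexity modulus [21, 22]. Theorem 2 gives such a guarantee for the iteration studied in [1], under (3). Its proof borrows from [23] the device of using earlier iterates as comparators.

## 3 SVRG with a fixed epoch length

In this section each $f_i$ is convex and $L$-smooth on $\mathbb R^d$. Algorithm 1 is proximal SVRG with the step size used in [1]. Its epoch length $T$ is arbitrary.

---
**Algorithm 1** SVRG$(\bar x^{(0)},T,R)$, with $\eta=1/(36L)$

For $r=0,\dots,2R-2$:

1. Set $x_0=\bar x^{(r)}$ and compute $\nabla f(x_0)$.
2. For $t=1,\dots,T$, draw $i$ uniformly and set
$$v_t=\nabla f_i(x_{t-1})-\nabla f_i(x_0)+\nabla f(x_0),\qquad x_t=\arg\min_{x\in\Omega}\ \langle v_t,x\rangle+\tfrac1{2\eta}\|x-x_{t-1}\|_2^2+\Psi(x).$$
3. Set $\bar x^{(r+1)}=\frac1T\sum_{t=1}^Tx_t$.

**Output:** $\hat x=\frac1R\sum_{r=R}^{2R-1}\bar x^{(r)}$.

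---

**Theorem 2.** *Suppose (1) satisfies $\mathrm{QEB}(c,\zeta)$, and let $\bar x^{(0)}\in\Omega$ satisfy $F(\bar x^{(0)})-F_*\le\epsilon_0$. Put $\kappa=3+120Lc^2/T$. For all $T,R\ge1$,*
$$\mathrm E[F(\hat x)-F_*]\le\frac{\kappa}{R}\,e^{-R/\kappa}\epsilon_0+\frac{120L\zeta^2}{TR}.$$
*In particular, for $T=2n$ and $\epsilon\le\epsilon_0/2$, expected accuracy $\epsilon$ is reached with*
$$O\big((n+Lc^2)\log(\epsilon_0/\epsilon)+L\zeta^2/\epsilon\big) \tag{4}$$
*component gradients.*

**Remark:** The iterates $\bar x^{(r)}$ do not depend on $c$ or $\zeta$. For $\zeta=0$, (4) matches the complexity obtained in [1] when $c$ is known. The proof is in the supplement.

## 4 The growth parameter of a random finite sum

We treat independent components first, since the argument is shorter and shows the method. Both parts use Hopf's maximal ergodic inequality [24].

**Lemma 1** (Hopf). *Let $P$ be a Markov kernel with invariant probability $\pi$, and let $\psi\in L^1(\pi)$. For every $M>0$,*
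$$\pi\Big\{\sup_{k\ge1}\frac1k\sum_{j=0}^{k-1}P^j\psi>M\Big\}\le\frac{\mathrm E_\pi[\psi_+]}{M}.$$

### 4.1 Independent components

Let $f_1,\dots,f_n$ be independent random continuous functions on $\Omega$ with $\mathrm E\sup_\Omega|f_i|<\infty$, and let $\Psi$ be deterministic. The $f_i$ need not be identically distributed, and convexity is not used in this subsection. Define
$$\mathcal R=\mathrm E\sup_{x\in\Omega}|f(x)-\mathrm Ef(x)|,\qquad \rho(x,x')=\frac1n\sum_{i=1}^n\mathrm E\big|f_i(x)-f_i(x')-\mathrm E[f_i(x)-f_i(x')]\big|.$$
Thus $\mathcal R$ is the expected uniform deviation. The deterministic pseudometric $\rho$ measures the noise in comparing two points.

**Lemma 2.** *Let $(Y_i)_{i\in I}$ be independent and centered, with $|I|\le k$. For every $a\in\mathbb R$,*
$$\mathrm E\Big|a+\sum_{i\in I}Y_i\Big|\ge\frac1{2\sqrt{2k}}\sum_{i\in I}\mathrm E|Y_i|.$$

*Proof.* Let $Y_i'$ be independent copies. The left side is at least $\frac12\mathrm E|\sum(Y_i-Y_i')|$. The differences are symmetric, so Khintchine's inequality with the constant of [25] bounds this below by $\frac1{2\sqrt2}\mathrm E(\sum(Y_i-Y_i')^2)^{1/2}$. Now apply the Cauchy–Schwarz inequality and $\mathrm E|Y_i-Y_i'|\ge\mathrm E|Y_i|$. $\square$

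**Theorem 3.** *Let $\delta\in(0,1)$ and $\tau=2\mathcal R/\delta$. With probability at least $1-\delta$, all $x\in\Omega$ and all $x_*\in\Omega_*$ satisfy*
$$\rho(x,x_*)\le20\sqrt{n\tau\,(F(x)-F_*)}+20\tau. \tag{5}$$
*If $\rho(x,x')\ge\nu\|x-x'\|_2$ on $\Omega$ for some $\nu>0$, then (5) implies $\mathrm{QEB}(c,\zeta)$ with $c^2=800n\tau/\nu^2$ and $\zeta^2=800\tau^2/\nu^2$.*

*Proof.* If $\mathcal R=0$, then $\rho=0$, so assume $\mathcal R>0$. Write $S=(f_1,\dots,f_n)$, and define
$$V(S)=\min_\Omega F_S,\qquad U(S)=\sup_\Omega|f_S-\mathrm Ef|.$$
The function $V$ is Lipschitz in the supremum norm, and hence integrable.

Let $P$ be the kernel that picks a uniform index $i$ and replaces $f_i$ by a fresh copy. It preserves the law of $S$. Let $S_k$ be the state after $k$ steps from $S$. Each index has then been refreshed with probability $p_k=1-(1-1/n)^k\le k/n$. Therefore
$$\mathrm E[F_{S_k}(x)\mid S]=F_S(x)+p_k(\mathrm Ef(x)-f_S(x))\le F_S(x)+kU(S)/n. \tag{6}$$

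Taking $k=1$ and a minimizer $x$ gives $PV\le V+U/n$. The function $\psi=V-PV$ has mean zero by stationarity, so
$$\mathrm E\psi_+=\mathrm E\psi_-\le\mathcal R/n.$$
Moreover, $\sum_{j<k}P^j\psi=V-P^kV$. By Lemma 1 and Markov's inequality, with probability at least $1-\delta$,
$$P^kV(S)\ge V(S)-k\tau/n\quad\text{for all }k\ge1,\qquad\text{and}\qquad U(S)\le\tau. \tag{7}$$

Fix an $S$ satisfying (7), a minimizer $x_*$, and a point $x$ with $\Delta=F_S(x)-V(S)<\infty$. Put $D_k=F_{S_k}(x)-F_{S_k}(x_*)$. Since $\min\{a,b\}=(a+b-|a-b|)/2$, inequality (6) gives
$$P^kV(S)\le V(S)+\frac\Delta2+\frac{k\tau}n-\frac12\mathrm E[|D_k|\mid S].$$
Together with (7), this yields $\mathrm E[|D_k|\mid S]\le\Delta+4k\tau/n$.

Condition further on the set $I$ of refreshed indices. Then $nD_k$ is a constant plus a sum, over $i\in I$, of independent copies of the centered differences that define $\rho(x,x_*)$. Apply Lemma 2 and average over $I$. For $k\le n$ we have $p_k\ge(1-1/e)k/n$, so
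$$\mathrm E[|D_k|\mid S]\ge\frac{p_k}{2\sqrt{2k}}\,\rho(x,x_*)\ge\frac{\sqrt k}{5n}\,\rho(x,x_*).$$
Consequently,
$$\rho(x,x_*)\le\frac{5n\Delta}{\sqrt k}+20\tau\sqrt k\qquad(1\le k\le n).$$

If $\Delta\le4\tau$, the choice $k=\max\{1,\lceil n\Delta/(4\tau)\rceil\}$ proves (5). For the remaining case, Lemma 2 with all $n$ indices shows that $\rho(x,x')/(2\sqrt{2n})\le2\mathcal R$ for every pair $x,x'$. Hence $\rho\le3\sqrt n\,\tau$ everywhere, which implies (5) when $\Delta>4\tau$. Squaring (5) gives the last claim. $\square$

**Remark:** The additive term arises because the chain cannot refresh less than one component. When $\mathcal R$ is of order $n^{-1/2}$, this term matters only for objective gaps below order $n^{-3/2}$. One may subtract $f_i(x_0)$ from $f_i$, for a fixed $x_0$, before computing $\mathcal R$.

### 4.2 Linear models with noisy features

We now consider
$$F(x)=h(Ax)+\Psi(x),\qquad A=\bar A+\sigma G. \tag{8}$$
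Here $\bar A\in\mathbb R^{n\times d}$ is arbitrary, $\sigma>0$, and $G$ has independent standard Gaussian entries. The function $h:\mathbb R^n\to(-\infty,\infty]$ is closed, proper and convex. The usual case is $h(v)=\frac1n\sum_i\ell(v_i,b_i)$ with labels $b_i$. Everything except $G$ is deterministic.

For a bounded set $C$, let $w(C)=\mathrm E\sup_{x\in C}\langle Z,x\rangle$ be its Gaussian width, where $Z\sim N(0,I_d)$. Let $\mathcal S_\epsilon=\{x\in\Omega:F(x)\le F_*+\epsilon\}$. Throughout this subsection we assume $0\in\Omega$.

Gaussian noise can be refreshed by arbitrarily small amounts. The preceding proof nevertheless fails, because at a kink of $h$ the expected loss rises too quickly for an analogue of (6) to hold. We therefore track the solution instead of the optimal value.

It is convenient to work with a closed proper convex function $\Phi(x,s)$ whose domain lies in $\Omega\times\mathbb R$. For $g\in\mathbb R^d$, put
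$$F_g(x)=\Phi(x,-\langle g,x\rangle),\qquad V(g)=\min_xF_g(x).$$
When $V(g)$ is finite, let $\mathcal S_\epsilon(g)$ be the set of $\epsilon$-minimizers of $F_g$, and let
$$W(g)=\sup_{\epsilon>0}\ w(\mathcal S_\epsilon(g))^2/\epsilon.$$
We call $\mu$ a *multiplier at $g$* if $V(g)$ is finite and
$$\Phi(x,s)\ge V(g)+\mu\,(s+\langle g,x\rangle)\qquad\text{for all }(x,s). \tag{9}$$
Equivalently, $\mu$ is a subgradient at $0$ of the convex function $v_g(t)=\min_x\Phi(x,t-\langle g,x\rangle)$.

**Lemma 3.** *Let $\mu,\mu'>0$ be multipliers at $g,g'$. If $x\in\mathcal S_\epsilon(g)$ with $\epsilon\ge0$, and $x'$ minimizes $F_{g'}$, then*
$$\Big\langle g'-g,\ \frac x\mu-\frac{x'}{\mu'}\Big\rangle\le\frac{\epsilon}{\mu\mu'}.$$

*Proof.* Applying (9) at $g'$ and at $g$ gives
$$V(g)+\epsilon\ge F_g(x)\ge V(g')+\mu'\langle g'-g,x\rangle,$$
$$V(g')=F_{g'}(x')\ge V(g)-\mu\langle g'-g,x'\rangle.$$
Add the two inequalities and divide by $\mu\mu'$. $\square$

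With $\epsilon=0$, the lemma says that the ratio of solution to multiplier is a monotone map of $g$. With $\epsilon>0$, it says that rescaled near-minimizers are almost monotonically related to this map. The next lemma bounds the width of such sets.

**Lemma 4.** *Let $X:\mathbb R^d\to\Omega$ be Borel and monotone, and let $M>0$. With probability at least $1-2w(\Omega)/M$, a vector $g\sim N(0,I_d)$ has the following property. For every $\epsilon>0$ and every nonempty $C\subseteq\Omega$ such that*
$$\langle g'-g,\ p-X(g')\rangle\le\epsilon\qquad\text{for all }p\in C,\ g'\in\mathbb R^d, \tag{10}$$
*we have $w(C)\le5\sqrt{M\epsilon}$.*

*Proof.* We may assume $M\ge w(\Omega)$. Put $q_t=\sqrt{1-e^{-2t}}$ and $g_t=e^{-t}g+q_tZ$, where $Z$ is an independent standard Gaussian vector. Let $P_t$ be the Ornstein–Uhlenbeck kernel taking $g$ to $g_t$. For $t>0$, define
$$\psi_t(g)=q_t^{-1}\,\mathrm E_Z\langle Z,X(g_t)\rangle.$$
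These functions have three properties.

1. We have $\psi_t\ge0$. Indeed, $\langle Z,X(g_t)-X(e^{-t}g)\rangle\ge0$ by monotonicity, and $\mathrm EZ=0$.
2. We have $\mathrm E\psi_t(g)\le w(\Omega)$. Indeed, $\mathrm E[Z\mid g_t]=q_tg_t$, so $\mathrm E\psi_t(g)=\mathrm E\langle g_t,X(g_t)\rangle$.
3. We have $P_s\psi_t=\psi_{s+t}$. To see this, run the process for time $s$ with noise $Z_1$, and then for time $t$ with noise $Z_2$. The combined noise is $q_{s+t}Z=e^{-t}q_sZ_1+q_tZ_2$, and $\mathrm E[Z_2/q_t\mid Z]=Z/q_{s+t}$.

Apply Lemma 1 to $P_{1/N}$ and $\psi_{1/N}$. Outside an event $B_N$ of probability at most $w(\Omega)/M$,
$$\frac1k\sum_{j=1}^k\psi_{j/N}(g)\le M\qquad\text{for all }k\ge1. \tag{11}$$
By Fatou's lemma, $g\notin B_N$ for infinitely many $N$ with probability at least $1-w(\Omega)/M$. The variable $H(g)=\sup_{p,p'\in\Omega}\langle g,p-p'\rangle$ has mean $2w(\Omega)$. Hence $H(g)\le2M$, again with probability at least $1-w(\Omega)/M$. Fix a $g$ with both properties.

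If $\epsilon\ge2M$, then $w(C)\le w(\Omega)\le\sqrt{M\epsilon}$. Otherwise, choose $t_0$ with $q_{t_0}^2=\epsilon/(2M)$. Take $N\ge1/t_0$ with $g\notin B_N$, and let $k=\lfloor Nt_0\rfloor$. By (11) and property 1, some integer $j\in(k/2,k]$ has $\psi_{j/N}(g)\le2M$. The time $t=j/N$ lies in $[t_0/2,t_0]$. Since $q_t^2$ is increasing and concave and vanishes at $0$,
$$\frac{\epsilon}{4M}\le q_t^2\le\frac\epsilon{2M}.$$

Now use (10) with $g'=g_t$. We have $g_t-g=q_tZ-(1-e^{-t})g$ and $1-e^{-t}\le q_t^2$. Therefore
$$q_t\langle Z,p\rangle\le q_t\langle Z,X(g_t)\rangle+q_t^2H(g)+\epsilon\qquad\text{for all }p\in C.$$
Take the supremum over $p$ and the expectation over $Z$, and divide by $q_t$:
$$w(C)\le q_t(\psi_t(g)+H(g))+\frac\epsilon{q_t}\le4Mq_t+\frac\epsilon{q_t}\le(2\sqrt2+2)\sqrt{M\epsilon}.\qquad\square$$

Multipliers may vanish, change sign or fail to exist. We handle this by modifying $\Phi$ separately for each dyadic range of multipliers.

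**Lemma 5.** *For $g\sim N(0,I_d)$ and all $m,K>0$,*
$$\Pr\big(g\text{ has a multiplier }\mu\ge m,\ \text{ and }W(g)>K\big)\le\frac{200\,w(\Omega)}{mK}.$$

*Proof.* It suffices to prove the bound $100w(\Omega)/(mK)$ for multipliers in $[m,2m]$, and then to sum over the ranges $[2^jm,2^{j+1}m]$. Dividing $\Phi$ by $m$ divides multipliers by $m$ and multiplies $W$ by $m$. We may therefore take $m=1$.

Let $\mathcal A$ be the set of pairs $(g,\mu)$ such that $\mu\in[1,2]$ is a multiplier at $g$. We may assume it is nonempty. Define
$$\tilde\Phi(x,s)=\sup_{(g,\mu)\in\mathcal A}\big\{V(g)+\mu(s+\langle g,x\rangle)\big\}\quad\text{for }x\in\Omega,$$
and $\tilde\Phi=\infty$ for $x\notin\Omega$. This function is closed and convex. By (9) it is at most $\Phi$, so it is proper. By construction,
$$\tilde\Phi(x,s)+t\le\tilde\Phi(x,s+t)\le\tilde\Phi(x,s)+2t\qquad(t\ge0). \tag{12}$$

Use tildes for the objects associated with $\tilde\Phi$. If $(g,\mu)\in\mathcal A$, then $V(g)\le\tilde F_g\le F_g$. The two problems thus have the same optimal value, and $\mathcal S_\epsilon(g)\subseteq\tilde{\mathcal S}_\epsilon(g)$. Hence $W(g)\le\tilde W(g)$, and it remains to bound $\tilde W$.

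By (12) and compactness, for *every* $g$ the function $\tilde F_g$ has a minimizer, and $\tilde v_g$ is finite with slopes in $[1,2]$. So every $g$ has a multiplier for $\tilde\Phi$ in $[1,2]$. By (12), $\tilde V$ is also continuous. The set of triples consisting of $g$, a minimizer and such a multiplier is therefore closed, with nonempty compact sections. Choose a Borel selection $(x(g),\mu(g))$, and put $X(g)=x(g)/\mu(g)$.

Since $\Omega$ is convex and contains $0$, the map $X$ takes values in $\Omega$. It is monotone by Lemma 3. By the same lemma, the set $C=\tilde{\mathcal S}_\epsilon(g)/\mu(g)\subseteq\Omega$ satisfies (10) with $\epsilon/\mu(g)$ in place of $\epsilon$. On the event of Lemma 4,
$$w(\tilde{\mathcal S}_\epsilon(g))^2\le25\,\mu(g)M\epsilon\le50M\epsilon\qquad\text{for all }\epsilon>0.$$
Taking $M=K/50$ completes the proof. $\square$

It remains to find a direction of the noise along which the multiplier is large. The label vector, or any other vector of predictions with small loss, provides one.

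**Theorem 4.** *Consider (8) with $0\in\Omega$ and $\Psi(0)<\infty$. Fix $z\in\mathbb R^n\setminus\{0\}$ with $h(z)<\infty$, and let $\gamma>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, the following implication holds. If*
$$h(z)+\Psi(0)+\gamma\le F_*<\infty, \tag{13}$$
*then*
$$w(\mathcal S_\epsilon)^2\le\frac{200\,\|z\|_2\,w(\Omega)}{\sigma\gamma\delta}\,\epsilon\qquad\text{for all }\epsilon>0. \tag{14}$$
*In that case the minimizer is unique, and the QEB (2) holds with*
$$c^2=\frac{400\pi\,\|z\|_2\,w(\Omega)}{\sigma\gamma\delta}. \tag{15}$$

*Proof.* Assume $\Omega\ne\{0\}$, since otherwise there is nothing to prove. The event in question is Borel, because $F_*$ is lower semicontinuous in $A$ and the width of $\{F\le a\}$ is upper semicontinuous in $(A,a)$.

Let $u=z/\|z\|_2$ and $g=G^\top u$. Then $A=A_0+\sigma ug^\top$, where $g\sim N(0,I_d)$ is independent of $A_0=\bar A+\sigma(I-uu^\top)G$. Condition on $A_0$, and set
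$$\Phi(x,s)=h(A_0x-\sigma su)+\Psi(x)\quad\text{for }x\in\Omega,$$
with $\Phi=\infty$ elsewhere. Then $F=F_g$. For $s_0=-\|z\|_2/\sigma$ we have $\Phi(0,s_0)=h(z)+\Psi(0)$. Evaluating (9) at $(0,s_0)$ shows that, under (13), every multiplier satisfies
$$\mu\ge m\triangleq\sigma\gamma/\|z\|_2.$$

We next check that a multiplier exists. Let $\beta(g)=\sup\{s+\langle g,x\rangle:\Phi(x,s)<\infty\}$. If $F_*<\infty$, then $\beta(g)\ge0$, and there are two cases.

- Suppose $\beta(g)>0$, as is always the case for finite $h$. Then $v_g$ is finite at a positive point and at $s_0<0$. It therefore has a subgradient at $0$.
- Suppose $\beta(g)=0$. Then $\beta$ is a Lipschitz convex function, and every $x$ with $F_g(x)<\infty$ is a subgradient of $\beta$ at $g$. A Lipschitz function has zero gradient almost everywhere on a level set. For almost every such $g$, the only feasible point is thus $x=0$, and (14) is trivial.

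Lemma 5 with $K=200w(\Omega)/(m\delta)$ now proves the implication from (13) to (14). Finally, $w(\{x,x_*\})=\|x-x_*\|_2/\sqrt{2\pi}$ for any two points. Letting $\epsilon$ decrease to $F(x)-F_*$ in (14) gives uniqueness and (15). $\square$

**Remark:** First, suppose that $\Psi(0)=0$ and that the loss vanishes at the label, as the square, absolute, Huber, $\ell_p$ and hinge losses do. With $z=b$, condition (13) reads $F_*\ge\gamma$, and bounded labels give $\|z\|_2=O(\sqrt n)$. Second, (14) bounds the Gaussian width of the sublevel sets, which is stronger than bounding their diameter. Third, the theorem covers independent jointly Gaussian pairs $(a_i,b_i)$ for which the covariance of $a_i$ given $b_i$ is at least $\sigma^2I$. One conditions on the labels and on the excess noise. Lastly, a condition like (13) is necessary. For $F(x)=(ax-1)^4$ on $[-2,2]$, every $|a|>1/2$ gives $F_*=0$, and the QEB fails.

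### 4.3 Lower bounds

**Theorem 5.** *There is an absolute constant $c_0\in(0,1)$ for which the following hold.*

*(a) Let $n$ be even, let $1\le N\le\sqrt n$ be an integer, and put $\delta=c_0N/\sqrt n$. There is a family of one-dimensional convex problems with the same i.i.d. linear components and with $\rho(x,x')=|x-x'|$, having this property. If each problem satisfies $\mathrm{QEB}(c,\zeta)$ with probability greater than $1-\delta$, then $\zeta\ge c_0\tau/3$, where $\tau=2\mathcal R/\delta$. If moreover $\zeta\le1/2$, then $c^2\ge c_0n\tau/30$.*

*(b) Let $n,d\ge1$, $\delta\le1/9$ and $\sigma\le1/(d\sqrt{2\log(2nd/\delta)})$. There is an instance of (8) with the Huber loss such that, with probability at least $2\delta$, condition (13) holds with $\gamma=1/2$ and every $c$ satisfying (2) obeys*
$$c^2\ge\frac{\|z\|_2\,w(\Omega)}{15\,\sigma\gamma\delta}.$$

**Remark:** The proof is in the supplement. In particular, the order $\sqrt n$, the factor $1/\delta$ and the additive term in Theorem 3 are all necessary. These are lower bounds on the growth parameter, not on the running time of algorithms.

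## 5 Applications

In the complexity bounds below, probabilities refer to the data, and accuracy is measured in expectation over the sampling in Algorithm 1.

**Sampled data.** Theorems 2 and 3 combine as follows.

**Corollary 6.** *In the setting of Section 4.1, let the $f_i$ be convex and $L$-smooth. Suppose $\mathcal R\le\Gamma/\sqrt n$ and $\rho(x,x')\ge\nu\|x-x'\|_2$. With probability at least $1-\delta$, Algorithm 1 with $T=2n$ has complexity*
$$O\left(\Big(n+\frac{L\Gamma\sqrt n}{\nu^2\delta}\Big)\log\frac{\epsilon_0}\epsilon+\frac{L\Gamma^2}{\nu^2\delta^2\,n\epsilon}\right).$$

For fixed $L,\Gamma,\nu,\delta$ and $\epsilon_0$, SVRG thus reaches accuracy $n^{-2}$ in $O(\log n)$ passes over the data. On worst-case smooth convex finite sums of sufficiently high dimension, every method needs $\Omega(\sqrt n)$ passes for that accuracy [26].

Label noise supplies the constant $\nu$. Let $f_i(x)=\phi(b_ia_i^\top x)$ for i.i.d. pairs $(a_i,b_i)$, where $\phi$ is smooth, convex, nonincreasing and $1$-Lipschitz, with $\phi'(0)<0$. Suppose each of the labels $\pm1$ has conditional probability at least $p$. The derivative of $\phi(v)-\phi(-v)$ is at most $\phi'(0)$. Conditioning on $a_i$ therefore gives
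$$\rho(x,x')\ge p\,|\phi'(0)|\;\mathrm E|a_i^\top(x-x')|.$$
For features uniform on $\{\pm1\}^d$, we may take $\nu=p|\phi'(0)|/\sqrt2$. On an $\ell_1$ ball of radius $B$, symmetrization and contraction [27] give $\Gamma=4B\sqrt{2\log(2d)}$.

**Norm regularization.** Here condition (13) follows from the regularization itself. Let $\Psi=\lambda\|\cdot\|$ for any norm, with dual norm $\|\cdot\|_*$, and put $\omega=\mathrm E\|Z\|_*$. Let $h\ge0$ be finite and convex with $h(0)>0$. The set $\Omega=\{x:\|x\|\le h(0)/\lambda\}$ contains all unconstrained minimizers.

**Corollary 7.** *Fix $y_0\in\partial h(0)$. Choose $\Lambda\ge\lambda$ with $\Pr(\|A^\top y_0\|_*>\Lambda)\le\delta$, and suppose $h(z)\le\lambda h(0)/(2\Lambda)$. With probability at least $1-2\delta$, problem (8) satisfies the QEB on $\Omega$ with*
$$c^2=\frac{800\pi\,\|z\|_2\,\omega\,\Lambda}{\sigma\lambda^2\delta}.$$

*Proof.* If $\|A^\top y_0\|_*\le\Lambda$, then $h(Ax)\ge h(0)-\Lambda\|x\|$. Hence
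$$F(x)\ge\frac\lambda\Lambda h(Ax)+\lambda\|x\|\ge\frac{\lambda h(0)}\Lambda.$$
Apply Theorem 4 with $\gamma=\lambda h(0)/(2\Lambda)$ and $w(\Omega)=\omega h(0)/\lambda$. $\square$

For the $\ell_1$ norm, $\omega\le\sqrt{2\log(2d)}$. Suppose that $|\bar A_{ij}|$, $|b_i|$, $|\ell'(0,b_i)|$, $\sigma$ and $\lambda$ are all at most $1$, and that $n\ge2\log(2d/\delta)$. Then $\Lambda=2$ is admissible. For every nonnegative convex loss that vanishes at the label, we obtain
$$c^2=O\left(\frac{\sqrt{n\log(2d)}}{\sigma\lambda^2\delta}\right).$$
This covers the LASSO, $\ell_1$-regularized Huber and absolute-loss regression, and the $\ell_1$ support vector machine. For the logistic loss, the choice $z=\log(6/\lambda)\,b$ gives the same bound with an extra factor $\log(6/\lambda)$. For the nuclear norm on $d_1\times d_2$ matrices, Corollary 7 applies with $\omega\le\sqrt{d_1}+\sqrt{d_2}$, and no complementarity assumption is needed.

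When the loss is smooth, Theorem 2 gives linear convergence to arbitrary accuracy on the noisy problem. For the LASSO, Algorithm 1 with $T=2n$ uses
$$O\left(\Big(1+\frac{L}{\sigma\lambda^2\delta}\sqrt{\frac{\log(2d)}n}\Big)\log\frac{\epsilon_0}\epsilon\right)$$
passes over the data. Here $L=\max_i\|a_i\|_2^2$ is computable, though it may grow with $d$.

**$\ell_p$ regression.** For $\ell_1$-constrained $\ell_p$ regression with even $p>2$, the analysis in [1] uses a Hölderian error bound with exponent $1/p$, which yields a sublinear rate. Fix $b\ne0$, take $z=b$, and let $\gamma$ and $\delta$ range over sequences tending to zero in Theorem 4. For Lebesgue-almost every design matrix, either the data are fitted exactly or the QEB holds. In the latter case the exponent is $1/2$. The same dichotomy holds for every finite nonnegative convex loss that vanishes at the label, and every compact convex constraint set containing the origin.

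# Supplementary Materials

## 1 Proof of Theorem 2

**Lemma 6.** *An epoch of any length $T\ge1$, started at $x_0$ and returning $\bar x$, satisfies*
$$\mathrm E\big[\mathrm{dist}(\bar x,\Omega_*)^2+0.8\,\eta T(F(\bar x)-F_*)\big]\le\mathrm{dist}(x_0,\Omega_*)^2+0.5\,\eta T(F(x_0)-F_*).$$

*Proof.* Condition on $x_0$, and put $\Delta_t=\mathrm EF(x_t)-F_*$. Let $y\in\Omega$ have finite objective value and be determined before step $t$. The proximal step inequality [1, supplement, (16)] gives
$$\mathrm E[F(x_t)-F(y)]\le\frac{\mathrm E\|x_{t-1}-y\|_2^2-\mathrm E\|x_t-y\|_2^2}{2\eta}+\eta\,\mathrm E\|v_t-\nabla f(x_{t-1})\|_2^2. \tag{16}$$
By [3, Corollary 3.5], the last term is at most $4L\eta(\Delta_{t-1}+\Delta_0)=(\Delta_{t-1}+\Delta_0)/9$. Define
$$\Sigma_t=\sum_{j=1}^t\Delta_j,\qquad Q=\sum_{t=1}^T\Sigma_t=\sum_{k=1}^T(T-k+1)\Delta_k.$$

First let $y$ be the projection of $x_0$ onto $\Omega_*$. Summing (16) up to step $t$ gives
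$$\mathrm E\|x_t-y\|_2^2\le\|x_0-y\|_2^2-\tfrac{2\eta}9\big(8\Sigma_t-(t+1)\Delta_0\big).$$
Average over $t$, and use convexity and $(T+3)/2\le2T$:
$$\mathrm E\,\mathrm{dist}(\bar x,\Omega_*)^2\le\mathrm{dist}(x_0,\Omega_*)^2-\tfrac{2\eta}9\big(8Q/T-2T\Delta_0\big). \tag{17}$$

Next let $y=x_k$, and sum (16) over $t=k+1,\dots,T$. The distance terms have a nonpositive sum, so
$$\tfrac89(\Sigma_T-\Sigma_k)\le(T-k+1)\Delta_k+\tfrac19(T-k)\Delta_0.$$
Summing over $k=1,\dots,T$ gives $\frac89(T\Sigma_T-Q)\le Q+T^2\Delta_0/18$. By convexity, $\Sigma_T\ge T\bar\Delta$, where $\bar\Delta=\mathrm EF(\bar x)-F_*$. Therefore
$$Q/T\ge T\big(\tfrac8{17}\bar\Delta-\tfrac1{34}\Delta_0\big).$$
Substituting into (17) yields
$$\mathrm E\,\mathrm{dist}(\bar x,\Omega_*)^2+\tfrac{128}{153}\eta T\bar\Delta\le\mathrm{dist}(x_0,\Omega_*)^2+\tfrac{76}{153}\eta T\Delta_0.\qquad\square$$

*Proof of Theorem 2.* Put $e_r=\mathrm EF(\bar x^{(r)})-F_*$ and $\Pi_r=\mathrm E\,\mathrm{dist}(\bar x^{(r)},\Omega_*)^2+0.8\eta Te_r$. Lemma 6 and (3) give
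$$\Pi_{r+1}\le\Pi_r-0.3\eta Te_r,\qquad \Pi_r-\zeta^2\le(c^2+0.8\eta T)e_r\le0.3\eta T\kappa e_r.$$
Hence $\Pi_{r+1}-\zeta^2\le(1-1/\kappa)(\Pi_r-\zeta^2)$, and so
$$\Pi_R\le\zeta^2+0.3\eta T\kappa e^{-R/\kappa}\epsilon_0.$$
Summing the first inequality over $R\le r<2R$ and using convexity gives $\mathrm EF(\hat x)-F_*\le\Pi_R/(0.3\eta TR)$. Since $1/(0.3\eta)=120L$, this is the stated bound.

For (4), take $R=\lceil\max\{\kappa\log(2\epsilon_0/\epsilon),\,240L\zeta^2/(T\epsilon)\}\rceil$, and note that an epoch costs $n+2T$ component gradients. $\square$

## 2 Proof of Theorem 5

*(a)* Let $\Omega=[-1,1]$ and $f_i(x)=-\xi_ix$, where the $\xi_i$ are independent uniform signs. Then $\rho(x,x')=|x-x'|$ and $\mathcal R\le n^{-1/2}$, so $\tau\le2/(c_0N)$.

Split $\Omega$ into $2N+1$ equal intervals, indexed from left to right by $j=-N,\dots,N$. For $\alpha\in(0,1/n]$, let $\Psi_\alpha$ be continuous with slope $2j/n+\alpha$ on interval $j$. These convex regularizers define the family.

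By Stirling's formula, for a suitable absolute constant $c_0$, the event that $\sum_i\xi_i=2j_0$ for some $|j_0|\le N$ has probability at least $c_0N/\sqrt n=\delta$. For each $\alpha$, condition (3) must therefore hold at some outcome in this event. At such an outcome, $F$ has slope $2(j-j_0)/n+\alpha$ on interval $j$. Its unique minimizer is the left endpoint of interval $j_0$.

The right endpoint of that interval is at distance at least $2/(3N)$ from the minimizer and has objective gap at most $\alpha$. Letting $\alpha\to0$ in (3) gives
$$\zeta\ge\frac2{3N}\ge\frac{c_0\tau}3.$$
One endpoint of $\Omega$ is at distance at least $1$ from the minimizer. Its gap is at most $2(4N+1)/n\le10N/n$. If $\zeta\le1/2$, then (3) forces
$$c^2\ge\frac{3n}{40N}\ge\frac{c_0n\tau}{30}.$$

*(b)* Let $\Omega=[-1,1]^d$, $\Psi=0$, $\bar A=0$ and $z=b=(2,\dots,2)$. Use the Huber loss with threshold $1$, so that $\ell(v,2)=3/2-v$ for $v\le1$ and $h(z)=0$.

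By the condition on $\sigma$, all entries of $A$ are at most $1/d$ in absolute value with probability at least $1-\delta$. On that event,
$$F(x)=\frac32-\frac\sigma{\sqrt n}\langle g,x\rangle\ge\frac12\quad\text{on }\Omega,\qquad g=G^\top\mathbf 1/\sqrt n\sim N(0,I_d).$$
The minimizer is almost surely the single point $\mathrm{sign}(g)$. Flipping its $j$-th coordinate moves it by $2$ and raises $F$ by $2\sigma|g_j|/\sqrt n$. Hence
$$c^2\ge\frac{2\sqrt n}{\sigma\min_j|g_j|}.$$

For $a\le1$ we have $\Pr(|g_j|\le a)\ge0.48a$. It follows that $\min_j|g_j|\le9\delta/d$ with probability at least $1-e^{-4.3\delta}\ge3\delta$. Both events occur together with probability at least $2\delta$, and then $c^2\ge2d\sqrt n/(9\sigma\delta)$. The claim follows from $\|z\|_2=2\sqrt n$, $w(\Omega)=d\sqrt{2/\pi}$ and $\gamma=1/2$. $\square$
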